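# A short proof of asymptotic normality for partial linear models with general distortion measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang (2019) estimated a partial linear model whose response and linear covariates are distorted, multiplicatively and additively, by an independent observed confounder. His main theorem states that profile least squares, applied after conditional variance calibration, is asymptotically normal. We give a short, self-contained proof based on conditional moments of two smoother matrices. It shows that, to first order, calibration acts on the estimator as a random change of units. We assume fourth moments, Lipschitz distortions, smooth regression functions, and regular design densities on compact intervals. The bandwidths must satisfy $n^{-1/2}\ll h\ll n^{-1/4}$ and $n^{-1/2}\ll h_1\ll n^{-1/8}$. The smoothness and bandwidth conditions are weaker than the original ones, and the remainder has an explicit rate.

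**AMS 2000 subject classifications:** Primary 62G05; secondary 62G08, 62G20.

**Keywords and phrases:** Distortion measurement errors, conditional variance calibration, profile least squares, smoother matrix.

## 1. Introduction

Regression variables are sometimes recorded on a scale whose origin and unit both depend on a confounding variable. Zhang [13] studied this situation through the model

$$
\begin{cases}
Y=\boldsymbol X^{\mathrm T}\boldsymbol\beta_0+g(Z)+\epsilon,\qquad E(\epsilon\mid\boldsymbol X,Z)=0,\\
\widetilde Y=\phi_M(U)Y+\phi_A(U),\\
\widetilde X_r=\psi_{M,r}(U)X_r+\psi_{A,r}(U),\qquad r=1,\dots,p.
\end{cases}\tag{1.1}
$$

Here $\boldsymbol X=(X_1,\dots,X_p)^{\mathrm T}$, the variables $Z$ and $U$ are scalar, and $U$ is independent of $(Y,\boldsymbol X,Z)$. The data are $n$ independent copies of $(\widetilde Y,\widetilde{\boldsymbol X},Z,U)$. The function $g$ and the distortion functions are unknown.

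Distortion models of this kind go back to Şentürk and Müller [11]. For multiplicative distortion, [3] restored the hidden variables by estimating conditional means, and [4] used conditional absolute means. Calibration by conditional variances appears in [13, 14, 16]. The main result of [13], Theorem 2.1 there, gives the normal limit of the resulting estimator of $\boldsymbol\beta_0$. The Wald intervals and tests of that paper rest on it.

The proof in [13], which is the only one we know, takes its main estimates from other papers. The expansion of averages of calibrated variables is quoted from [14], uniform rates for kernel estimators come from [7], and several remainders are referred to proofs in [6] and [15].

This paper proves the theorem without those results. One conditional variance inequality handles the errors of all three smoothing steps: the mean given $U$, the variance given $U$, and the mean given $Z$. One antisymmetry identity then evaluates the averages that remain, boundary bias included. We need no uniform convergence rate, exponential inequality, truncation or U-statistic projection. The only limit theorem used is the central limit theorem for independent, identically distributed vectors.

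The individual devices have precedents. Partialling out $Z$ by smoothing is due to Robinson [10] and Speckman [12], and the latter argues through the smoother matrix. Conditioning on the design and separating the diagonal of a bilinear form is standard; see [1], and [2] for a general leave-one-out version. That the estimated mean has only a second-order effect on a residual-based variance estimator is known from [5]. Symmetrizing a double kernel sum is familiar from [9], and the first step of Lemma A.1 is a variant of Parzen's second-moment argument [8]. The estimator and its influence function are those of [13]. Our contribution is the proof, together with the weaker conditions and the remainder rate that it yields.

Section 2 defines the estimator and states the theorem. The appendix contains the complete proof.

## 2. Estimation method and asymptotic results

### 2.1. Calibration

Put $X_0=Y$, $\widetilde X_0=\widetilde Y$, $\psi_{M,0}=\phi_M$ and $\psi_{A,0}=\phi_A$. The identifiability conditions are

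$$
E\psi_{M,r}(U)=1,\qquad E\psi_{A,r}(U)=0,\qquad r=0,\dots,p. \tag{2.1}
$$

A *variable* is a fixed function of $(Y,\boldsymbol X,Z,U)$. We use the same letter for a variable and for the vector of its $n$ sample values. Products, quotients and powers of vectors are taken coordinatewise, and

$$
\bar x=\frac1n\sum_{i=1}^n x_i,\qquad \langle x,y\rangle=\overline{xy},\qquad \|x\|^2=\langle x,x\rangle .
$$

Let $K_h(t)=K(t/h)/h$. The Nadaraya–Watson smoother in $U$ is the matrix $N$ with entries

$$
N_{ij}=\frac{K_h(U_j-U_i)}{n\hat f_i},\qquad \hat f_i=\frac1n\sum_{j=1}^nK_h(U_j-U_i).
$$

For $W=X_r$, the calibration (2.11)–(2.14) of [13] can be written as

$$
\hat m=N\widetilde W,\qquad \hat s^2=N\{(\widetilde W-\hat m)^2\},\qquad \hat\sigma=\overline{\hat s},\qquad
\hat W=\hat\sigma\,\frac{\widetilde W-\hat m}{\hat s}+\overline{\widetilde W}. \tag{2.2}
$$

### 2.2. A profile least squares estimator

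Write $x^{\otimes2}=xx^{\mathrm T}$ and $\omega(t)=(1,t)^{\mathrm T}$. The local linear smoother in $Z$ is the matrix $L$ with entries

$$
L_{ij}=\frac1nK_{h_1}(Z_j-Z_i)\,(1,0)\,Q(Z_i)^{-1}\omega\Big(\frac{Z_j-Z_i}{h_1}\Big),
$$

where

$$
Q(z)=\frac1n\sum_{j=1}^nK_{h_1}(Z_j-z)\,\omega\Big(\frac{Z_j-z}{h_1}\Big)^{\otimes2}. \tag{2.3}
$$

Let $\hat R_r=\hat X_r-L\widetilde X_r$ for $r=0,\dots,p$. The estimator (2.19) of [13] is the least squares coefficient of $\hat R_0$ on $\hat R_1,\dots,\hat R_p$:

$$
\hat{\boldsymbol\beta}=\hat{\boldsymbol\Sigma}^{-1}\big(\langle\hat R_k,\hat R_0\rangle\big)_{1\le k\le p},\qquad
\hat{\boldsymbol\Sigma}=\big(\langle\hat R_k,\hat R_r\rangle\big)_{1\le k,r\le p}. \tag{2.4}
$$

### 2.3. Asymptotic results

Let $S_r(z)=E(X_r\mid Z=z)$, $R_r=X_r-S_r(Z)$ and $\boldsymbol R=(R_1,\dots,R_p)^{\mathrm T}$. We use the following conditions, for $r=0,\dots,p$.

**(B1)** The support of $U$ is a compact interval. On it, $f_U$, $\psi_{M,r}$ and $\psi_{A,r}$ are Lipschitz, and $f_U$ and $\psi_{M,r}$ are positive.

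**(B2)** $EX_r^4<\infty$, $\sigma_r^2=\operatorname{Var}(X_r)>0$, and $\boldsymbol\Sigma_0=E\boldsymbol R^{\otimes2}$ is positive definite.

**(B3)** The support $\mathcal Z$ of $Z$ is a compact interval, or a finite union of nondegenerate compact intervals. On it, $f_Z$ is bounded above and away from zero, and $S_r$ has a Lipschitz derivative.

**(B4)** $K$ is a symmetric Lipschitz density that vanishes outside $[-A,A]$.

**(B5)** The nonrandom bandwidths satisfy $nh^4\to0$, $nh^2\to\infty$, $nh_1^8\to0$ and $nh_1^2\to\infty$.

These conditions follow from the standing assumptions and (C1)–(C5) of [13], with the compact set $\mathcal Z$ of (C3) understood as in (B3). The second remark below shows that some such reading is unavoidable. We have dropped the third derivatives of the distortions, the derivatives of $f_Z$, the second derivative of $K$, and the logarithms in (C5).

Define

$$
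\tau_r=\frac12\Big\{1+\frac{(X_r-EX_r)^2}{\sigma_r^2}\Big\}\{\psi_{M,r}(U)-1\},\qquad
\boldsymbol D=\big(\beta_{0r}(\tau_0-\tau_r)\big)_{1\le r\le p}.
$$

The matrices in the theorem of [13] are $\boldsymbol\Sigma_{0\epsilon}=E(\epsilon^2\boldsymbol R^{\otimes2})$ and $\boldsymbol\Sigma_{\phi_M,\boldsymbol\psi_M}=E\boldsymbol D^{\otimes2}$. Finally, put

$$
\delta=h+(nh)^{-1/2}+h_1^2+(nh_1)^{-1/2}.
$$

Condition (B5) says exactly that $\delta^2=o(n^{-1/2})$.

**Theorem 2.1.** *Assume (1.1), (2.1) and (B1)–(B5). Then $\hat{\boldsymbol\beta}$ is well defined with probability tending to one, and*

$$
\hat{\boldsymbol\beta}-\boldsymbol\beta_0=\frac1n\sum_{i=1}^n\big(\boldsymbol\Sigma_0^{-1}\boldsymbol R_i\epsilon_i+\boldsymbol D_i\big)+O_P(\delta^2). \tag{2.5}
$$

*Consequently,*

$$
\sqrt n\,(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)\xrightarrow{L}
N\big(\boldsymbol 0,\ \boldsymbol\Sigma_0^{-1}\boldsymbol\Sigma_{0\epsilon}\boldsymbol\Sigma_0^{-1}+\boldsymbol\Sigma_{\phi_M,\boldsymbol\psi_M}\big).
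$$

**Remark.** By (A.13) below, the vectors $\hat R_r$ have the same inner products as the vectors $(1+\bar\tau_r)R_r$, up to $O_P(\delta^2)$. Such a change of units multiplies the $r$th least squares coefficient by $(1+\bar\tau_0)/(1+\bar\tau_r)$. This explains the form of $\boldsymbol D$. For $h\asymp n^{-1/3}$ and $h_1\asymp n^{-1/5}$, the remainder in (2.5) is $O_P(n^{-2/3})$.

**Remark.** For an arbitrary compact support, the estimator need not exist. Let $Z$ be uniform on $\{0\}\cup\bigcup_{k\ge1}I_k$, where $I_k=[1/k,\,1/k+4^{-k}]$, and take $n=4^k$. With probability tending to $3e^{-3}$, exactly one $Z_i$ falls in $I_k$. Its distance from the other observations is then at least of order $k^{-2}\gg h_1$, so $Q(Z_i)$ is singular.

## Appendix A: Appendix

Throughout, $C$ denotes a constant that may change from line to line. Since $\delta^3\ge h\cdot(nh)^{-1}$, for large $n$ we have

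$$
n^{-1}\le\delta^3\le\delta^2,\qquad n^{1/4}\delta\le1 .
$$

We treat the two smoothers together. Let $(T,\lambda,H)$ stand for either $(U,h,N)$ or $(Z,h_1,L)$. The *design* is $(T_1,\dots,T_n)$, and $E_T$ denotes conditional expectation given the design. The observations remain independent under this conditioning. By the conditional Markov inequality, $E_TV_n^2=O_P(c_n^2)$ implies $V_n=O_P(c_n)$.

Call a variable $\eta$ a *noise* for $T$ if $E(\eta\mid T)=0$ and $E(\eta^2\mid T)$ is square integrable. The second requirement holds if $E\eta^4<\infty$, and also if $E(\eta^2\mid T)$ is bounded.

### A.1. Four technical lemmas

**Lemma A.1.** *On events that depend only on the design and have probability tending to one, $H$ is well defined and, for all $i$ and $j$,*

$$
|H_{ij}|\le C\delta^2,\qquad \sum_k(|H_{ik}|+|H_{ki}|)\le C. \tag{A.1}
$$

*For $T=U$, these events also give $C^{-1}\le\hat f_i\le C$, and $\max_i|(N\eta)_i|=o_P(1)$ for every noise $\eta$.*

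*Proof.* Let $\kappa$ be a Lipschitz function with compact support, and let $E\eta^2<\infty$. Let $F(t)$ be $(n\lambda)^{-1}\sum_j\kappa\{(T_j-t)/\lambda\}\eta_j$ minus its expectation. Then $F$ is Lipschitz with compact support, so $\sup F^2\le2\int|FF'|$. Integrating the variances of $F(t)$ and $F'(t)$ over $t$ gives

$$
E\sup_tF(t)^2\le E\int(\lambda^{-1}F^2+\lambda F'^2)\le\frac{E\eta^2}{n\lambda^2}\int(\kappa^2+\kappa'^2)\to0. \tag{A.2}
$$

Define $Q$ by (2.3) with $(T,\lambda)$ in place of $(Z,h_1)$. Apply (A.2) with $\eta=1$ and $\kappa(x)=x^lK(x)$, $l=0,1,2$. Uniformly in $t$,

$$
Q(t)=\int K(x)\,\omega(x)^{\otimes2}f_T(t+\lambda x)\,dx+o_P(1).
$$

For small $\lambda$ and any $t$ in the support of $T$, the support contains $[t,t+A\lambda]$ or $[t-A\lambda,t]$. Both matrices $\int_0^AK(x)\omega(\pm x)^{\otimes2}dx$ are positive definite. Hence, with probability tending to one, the eigenvalues of every $Q(T_i)$ lie in $[C^{-1},C]$. So does its upper left entry, which is $n^{-1}\sum_jK_\lambda(T_j-T_i)$.

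It follows that $|H_{ij}|\le Cn^{-1}K_\lambda(T_j-T_i)$. This bound is symmetric in $i$ and $j$, is at most $C/(n\lambda)$, and has bounded row sums. That proves (A.1). The last assertion follows from (A.2) with $\kappa=K$, because $(N\eta)_i=F(U_i)/\hat f_i$. ∎

From now on we work on these events. By (A.1) and the Cauchy–Schwarz inequality,

$$
\sum_k(H_{ik}^2+H_{ki}^2)\le C\delta^2,\qquad \|Hx\|\le C\|x\|\quad\text{for all }x\in\mathbb R^n. \tag{A.3}
$$

**Lemma A.2.** *Let $e=b+H\eta$, where $\eta$ is a noise and $b$ is a function of the design with $\max_i|b_i|\le C\delta$. For every variable $q$ with $Eq^4<\infty$ and every noise $\zeta$,*

$$
\|qe\|=O_P(\delta),\qquad\langle\zeta,e\rangle=O_P(\delta^2). \tag{A.4}
$$

*These bounds also hold for $e+\rho$, where $\rho$ is any random vector with $\|\rho\|=O_P(\delta^2)$. If $E\eta^4<\infty$, then in addition*

$$
\|e^2\|+\|H(\eta e)\|=O_P(\delta^2). \tag{A.5}
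$$

*Proof.* A vector $\rho$ as in the statement satisfies (A.4) by itself. Indeed, $|\langle\zeta,\rho\rangle|\le\|\zeta\|\|\rho\|$, and $\max_i|q_i|\le(\sum_iq_i^4)^{1/4}=O_P(n^{1/4})$. The diagonal part $(H_{ii}\eta_i)_i$ of $e$ is such a vector. It therefore suffices to prove (A.4) for

$$
e_i^\circ=b_i+\sum_{j\ne i}H_{ij}\eta_j .
$$

Let $\nu=E(\eta^2\mid T)$, and let $q$ be any variable for which $\alpha=E(q^2\mid T)$ is square integrable. By conditional independence, (A.3) and $2\alpha_i\nu_j\le\alpha_i^2+\nu_j^2$,

$$
E_T\|qe^\circ\|^2=\frac1n\sum_i\alpha_i\Big(b_i^2+\sum_{j\ne i}H_{ij}^2\nu_j\Big)
\le C\delta^2\big(\bar\alpha+\|\alpha\|^2+\|\nu\|^2\big)=O_P(\delta^2). \tag{A.6}
$$

This gives the first bound in (A.4).

Next, for coefficients $c_i$ that depend only on the design, write

$$
\sum_ic_i\zeta_ie_i^\circ=\sum_ic_ib_i\zeta_i+\sum_{i\ne j}c_iH_{ij}\zeta_i\eta_j .
$$

Two distinct terms on the right are conditionally orthogonal unless they are the terms $(i,j)$ and $(j,i)$. In every other case, some index occurs in exactly one centered factor of their product. Hence

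$$
E_T\Big(\sum_ic_i\zeta_ie_i^\circ\Big)^2\le2\sum_ic_i^2\,E_T(\zeta_ie_i^\circ)^2. \tag{A.7}
$$

Taking $c_i=1/n$ and using (A.6) with $q=\zeta$ gives $\langle\zeta,e^\circ\rangle=O_P(\delta n^{-1/2})$. This completes the proof of (A.4).

Now let $E\eta^4<\infty$. In (A.7), take $\zeta=\eta$ and $c_i=H_{ki}$, and average over $k$. By (A.3) and (A.6),

$$
E_T\|H(\eta e^\circ)\|^2\le C\delta^2E_T\|\eta e^\circ\|^2=O_P(\delta^4).
$$

The diagonal adds $\|H\{\eta(e-e^\circ)\}\|\le C\delta^2\|\eta^2\|=O_P(\delta^2)$. Finally,

$$
E_T(H\eta)_i^4\le3E_T\Big(\sum_jH_{ij}^2\eta_j^2\Big)^2\le C\delta^2\sum_jH_{ij}^2E_T\eta_j^4 .
$$

Averaging over $i$ and using (A.3) gives $\|e^2\|^2=\overline{e^4}=O_P(\delta^4)$. ∎

**Lemma A.3.** *Let $c$ and $\chi$ be Lipschitz functions of $U$. Let $x=\chi+\eta$, where $E(\eta\mid U)=0$ and $E(\eta^2\mid U)$ is bounded. Then $\langle c,Nx-x\rangle=O_P(\delta^2)$.*

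*Proof.* Define the antisymmetric array

$$
\gamma_{ij}=c_iN_{ij}-c_jN_{ji}=\frac1nK_h(U_i-U_j)\Big(\frac{c_i}{\hat f_i}-\frac{c_j}{\hat f_j}\Big),
$$

and put $G=n^{-1}\sum_{i,j}|\gamma_{ij}|$. The rows of $N$ sum to one, so

$$
\langle c,Nx-x\rangle=\frac1n\sum_{i,j}\gamma_{ij}x_j
=\frac1{2n}\sum_{i,j}\gamma_{ij}(\chi_j-\chi_i)+\frac1n\sum_j\Big(\sum_i\gamma_{ij}\Big)\eta_j .
$$

The first term is at most $ChG$ in absolute value, because $\gamma_{ij}=0$ when $|U_i-U_j|>Ah$. The second has conditional second moment at most $CG/n$, because $\sum_i|\gamma_{ij}|\le C$. Since $\delta/n\le\delta^4$, it remains to show that $G=O_P(\delta)$.

Put $f_i=f_U(U_i)$. As $c/f_U$ is Lipschitz,

$$
|\gamma_{ij}|\le\frac CnK_h(U_i-U_j)\big(h+|\hat f_i-f_i|+|\hat f_j-f_j|\big),
$$

and therefore $G\le C(h+n^{-1}\sum_i|\hat f_i-f_i|)$.

Given $U_1$, the variance of $\hat f_1$ is at most $C/(nh)$. Its bias is bounded, and is at most $C\{h+(nh)^{-1}\}$ unless $U_1$ lies within $Ah$ of an endpoint. That event has probability $O(h)$. Thus $E|\hat f_1-f_1|\le C\delta$, as required. ∎

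The next lemma is the case of Lemma A.2 in [13] that the theorem needs, with a rate for the remainder. That lemma is quoted there from [14].

**Lemma A.4.** *Let $W=X_r$ with $0\le r\le p$. Let $R$ be a function of $(Y,\boldsymbol X,Z)$ with $ER=0$ and $ER^4<\infty$. Then $\hat W$ is well defined with probability tending to one, and*

$$
\|\hat W-W\|=O_P(\delta),\qquad\langle R,\hat W-W\rangle=\bar\tau_r\,E(RW)+O_P(\delta^2).
$$

*Proof.* Here $T=U$. Write

$$
\mu=EW,\quad\sigma=\sigma_r,\quad\xi=\frac{W-\mu}\sigma,\quad a=\psi_{M,r}(U),\quad s=\sigma a,\quad m=\mu a+\psi_{A,r}(U).
$$

Then $\widetilde W=m+s\xi$, and $s$ is bounded above and away from zero.

**Step 1.** Put $d=\hat m-m$ and $v=\hat s^2/s^2-1$. Since $\hat s^2=N\{(s\xi-d)^2\}$,

$$
\begin{aligned}
d&=(Nm-m)+N(s\xi),\\
s^2v&=(Ns^2-s^2)+N\{s^2(\xi^2-1)\}+\rho,\qquad\rho=N(d^2)-2N(s\xi d).
\end{aligned}\tag{A.8}
$$

The vectors $Nm-m$ and $Ns^2-s^2$ are uniformly $O(h)$, because $m$ and $s^2$ are Lipschitz in $U$. Both $s\xi$ and $s^2(\xi^2-1)$ are noises, and $s\xi$ has a finite fourth moment. Hence (A.5) with $e=d$, together with (A.3), gives $\|\rho\|=O_P(\delta^2)$.

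By Lemma A.2, the bounds (A.4) hold for $d$ and $s^2v$. They also hold for $d/s$ and $v$, since powers of $s$ can be absorbed into $q$ and $\zeta$. Moreover, $\max_i|\rho_i|\le\sqrt n\|\rho\|=o_P(1)$, so Lemma A.1 gives $\max_i|v_i|=o_P(1)$. We may therefore assume that $\max_i|v_i|\le1/2$, and then $\hat s>0$.

Let $c$ be a Lipschitz function of $U$. Apply Lemma A.3 to $c/s^2$ and $x=s^2\xi^2$. With (A.8), this gives

$$
\langle c,v\rangle=\langle c,\xi^2-1\rangle+O_P(\delta^2). \tag{A.9}
$$

In particular, $\bar v=O_P(n^{-1/2})$.

**Step 2.** We have $\hat s=\sigma a\sqrt{1+v}$ and $\|v\|^2=O_P(\delta^2)$. Taylor's formula and (A.9) with $c=a-1$ give

$$
\frac{\hat\sigma}\sigma-1=\overline{a-1}+\frac12\langle a-1,v\rangle+\frac{\bar v}2+O_P(\delta^2)
=\bar\tau_r+\frac{\bar v}2+O_P(\delta^2). \tag{A.10}
$$

Next let $\hat\xi=(\widetilde W-\hat m)/\hat s=(\xi-d/s)(1+v)^{-1/2}$. Coordinatewise,

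$$
|\hat\xi-\xi|\le C(|d|+|\xi v|),\qquad
\Big|\hat\xi-\xi+\frac ds+\frac{\xi v}2\Big|\le C|v|(|d|+|\xi v|).
$$

By (A.4), the norms $\|d\|$, $\|\xi v\|$ and $\|Rv\|$ are all $O_P(\delta)$. Hence $\|\hat\xi-\xi\|=O_P(\delta)$, and the Cauchy–Schwarz inequality gives

$$
\langle R,\hat\xi-\xi\rangle=-\langle R,d/s\rangle-\frac12\langle R\xi,v\rangle+O_P(\delta^2)
=-\frac{\bar v}2E(R\xi)+O_P(\delta^2). \tag{A.11}
$$

The last step is (A.4) for the noises $R$ and $R\xi-E(R\xi)$. These are centered, square integrable and independent of $U$.

**Step 3.** By (2.2),

$$
\hat W-W=(\hat\sigma-\sigma)\xi+\hat\sigma(\hat\xi-\xi)+(\overline{\widetilde W}-\mu).
$$

Each of $\bar\tau_r$, $\bar R$, $\overline{\widetilde W}-\mu$ and $\langle R,\xi\rangle-E(R\xi)$ is an average of centered variables with finite variance, and so is $O_P(n^{-1/2})$. By (A.10), so is $\hat\sigma-\sigma$. Thus $\|\hat W-W\|=O_P(\delta)$. Combining (A.10) and (A.11),

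$$
\langle R,\hat W-W\rangle=\sigma E(R\xi)\Big(\bar\tau_r+\frac{\bar v}2\Big)-\sigma E(R\xi)\frac{\bar v}2+O_P(\delta^2).
$$

The terms in $\bar v$ cancel, and $\sigma E(R\xi)=E(RW)$. ∎

### A.2. Proof of Theorem 2.1

**Step 1.** Fix $0\le k,r\le p$, and write $S_r$ for the variable $S_r(Z)$. Then

$$
\hat R_r-R_r=(\hat X_r-X_r)-e_r,\qquad e_r=(LS_r-S_r)+L(\widetilde X_r-S_r).
$$

The matrix $L$ reproduces affine functions of $Z$, and $L_{ij}=0$ when $|Z_i-Z_j|>Ah_1$. By (B3) and (A.1), $LS_r-S_r$ is therefore uniformly $O(h_1^2)$.

By (2.1) and the independence of $U$, the variable $\widetilde X_r-S_r$ is a noise for $Z$. So is $R_k$. Apply Lemma A.2 to $e_r$ with $T=Z$, and Lemma A.4 with $R=R_k$. Writing $\Gamma_{kr}=E(R_kR_r)=E(R_kX_r)$, we get

$$
\|\hat R_r-R_r\|=O_P(\delta),\qquad\langle R_k,\hat R_r-R_r\rangle=\bar\tau_r\Gamma_{kr}+O_P(\delta^2). \tag{A.12}
$$

Expanding the inner product gives

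$$
\langle\hat R_k,\hat R_r\rangle=\langle R_k,R_r\rangle+(\bar\tau_k+\bar\tau_r)\Gamma_{kr}+O_P(\delta^2). \tag{A.13}
$$

In particular, $\hat{\boldsymbol\Sigma}=\boldsymbol\Sigma_0+O_P(n^{-1/2})$, so $\hat{\boldsymbol\Sigma}$ is invertible with probability tending to one.

**Step 2.** Model (1.1) gives $R_0=\boldsymbol R^{\mathrm T}\boldsymbol\beta_0+\epsilon$. Hence $\Gamma_{k0}=\sum_{r=1}^p\Gamma_{kr}\beta_{0r}$ for $k\ge1$. By (2.4) and (A.13), the $k$th coordinate of $\hat{\boldsymbol\Sigma}(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)$ is

$$
\langle\hat R_k,\hat R_0\rangle-\sum_{r=1}^p\beta_{0r}\langle\hat R_k,\hat R_r\rangle
=\langle R_k,\epsilon\rangle+\sum_{r=1}^p\Gamma_{kr}\beta_{0r}(\bar\tau_0-\bar\tau_r)+O_P(\delta^2).
$$

The right side is $O_P(n^{-1/2})$. Multiplying by $\hat{\boldsymbol\Sigma}^{-1}=\boldsymbol\Sigma_0^{-1}+O_P(n^{-1/2})$ proves (2.5).

Both $\boldsymbol R\epsilon$ and $\boldsymbol D$ are centered, and they are square integrable by (B1) and (B2). They are uncorrelated, because $E(\boldsymbol D\mid Y,\boldsymbol X,Z)=\boldsymbol 0$. Since $\sqrt n\,\delta^2\to0$, the central limit theorem applied to (2.5) gives the stated limit. ∎
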